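# When Is Distribution-First Necessary? The Exact Dimension of Loss-Based Learning for Risk-Sensitive Individualized Treatment Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

A risk-sensitive individualized treatment rule (ITR) can be learned by estimating the conditional outcome distributions and plugging them into the criterion. It can also be sought directly, by minimizing a loss over a few functions of the covariates. We determine how many functions a consistent method needs when there are two treatments and the loss is regular, meaning that it is convex or, more generally, that its near-minimizers can be chosen continuously.

Consider cumulative prospect theory (CPT) with the usual Tversky–Kahneman or Prelec weights, $K\ge3$ outcome levels, and the reference point at one of these levels. The answer is then exactly $2(K-1)$, the number of free parameters in the two outcome distributions. Although only a binary recommendation is required, no parameter of the distribution-first approach can be saved.

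For rank-dependent criteria with outcomes in $[0,1]$ and a continuous weighting, the answer is $2k+1$ if the weighting is piecewise linear with $k$ kinks, and is infinite otherwise. Conditional value-at-risk (CVaR) therefore needs exactly three functions, and we give a convex loss that attains this. For these criteria we also characterize the smallest limiting regret attainable with $d$ functions. It is of order $d^{-2}$ for the usual Tversky–Kahneman weights, and a compressed distribution estimate achieves this order.

## 1 Introduction

An optimal ITR records only which treatment is better for each patient. When treatments are compared by their means, direct methods exploit this. Outcome weighted learning minimizes a convex loss over one decision function and never models the outcome distribution [2].

Many clinical decisions call for criteria beyond the mean, such as CVaR [3] and CPT [4]. Fang, Chen and Liu [1] propose to handle them by a distribution-first framework, which estimates both conditional distributions and then evaluates the criterion. One of their main arguments is that direct learning becomes difficult for CPT. They do not prove that it must. A suitably designed loss might recover the better treatment from a few auxiliary functions, leaving most of the first stage unnecessary.

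**Problem description.** We ask: *for a given risk criterion, how many functions of the covariates must a loss-based method learn in order to recommend the right treatment?* The criterion is known in advance, and the loss may be tailored to it. The method need not estimate the criterion's value. It only has to determine the sign of a difference.

**Related work and our method.** The closest literature concerns elicitation, where the goal is to recover the *value* of a functional by loss minimization.

- Among distortion risk measures, essentially only means and quantiles are elicitable on their own [5, 6].
- Fissler and Ziegel [7] elicit finitely supported spectral risk measures jointly with quantiles. Frongillo and Kash [8] prove dimension lower bounds for Bayes risks under identifiability conditions. Inverse-S weighted CPT is neither convex nor concave in the distribution, so it is not a Bayes risk.
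- Finocchiaro, Frongillo and Waggoner [9] derive lower bounds for convex losses from the affine subspaces contained in level sets. They show that CVaR needs at least two dimensions and conjecture that it needs at least three.

Hardness of recovering a value does not imply hardness of a comparison. For discrete decisions, Ramaswamy and Agarwal [10] introduced the convex calibration dimension, on which our definition is modeled. Their targets are expected losses, for which a choice between two actions needs at most one dimension. In treatment learning, Laha et al. [11] establish inconsistency of concave surrogates for multistage rules under the mean criterion. Kock, Preinerstorfer and Veliyev [12] study regret rates for conditional functionals using empirical distributions.

Our method studies the set of outcome distributions at which the two treatments tie. For CPT we show that almost every point of this set lies on no line segment of ties. We then use the Borsuk–Ulam theorem to show that a single such point forces full dimension. The use of Borsuk–Ulam against continuous encodings comes from nonlinear approximation [13], and the convexity of level sets is a basic tool of elicitation [8].

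**Contributions.**

1. We prove that regular consistent methods for CPT on $K\ge3$ outcomes need all $2(K-1)$ dimensions, under an explicit condition on the weights (Theorem 1).
2. Among continuous, strictly monotone criteria on finite outcome sets, we show that one decision function suffices only for expected utility (Theorem 2).
3. For every continuous probability weighting with outcomes in $[0,1]$, we find the exact dimension and two-sided bounds on the regret at smaller dimensions (Theorems 3 and 4). Theorem 5 treats Lipschitz losses that are not regular.
4. We give a two-dimensional convex loss that recovers the value of CVaR. This refutes the conjecture in [9] for outcomes in a bounded interval (Proposition 1).

## 2 Loss-Based Risk-Sensitive ITR Learning

The data are i.i.d. triples $(X_i,A_i,Y_i)$ with $A_i\in\{-1,+1\}$. We assume the identification conditions of [1] and known propensities $e_a(x)>0$. The *profile* of a patient is the pair $P=(F_+,F_-)$ of conditional outcome distributions. For a criterion $\mathcal T$, the treatment contrast is
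$$\Phi(P)=\mathcal T(F_+)-\mathcal T(F_-).$$
We call $P$ a *tie* if $\Phi(P)=0$.

A *method* consists of an output set $\mathcal O$, a loss $L(r,a,y)\ge0$ that is bounded and measurable in $y$ for each $r\in\mathcal O$, and a link $\psi:\mathcal O\to\{-1,+1\}$. It fits a function $f$ by minimizing
$$\sum_i L(f(X_i),A_i,Y_i)/e_{A_i}(X_i)$$
and recommends $\psi(f(x))$. It has *$d$ outputs* if $\mathcal O\subseteq\mathbb R^d$. The link is unrestricted.

The conditional risk, excess risk and regret are
$$L(r;P)=\sum_a\int L(r,a,y)\,dF_a(y),\qquad \mathcal E(r;P)=L(r;P)-\inf_{r'}L(r';P),$$
$$\operatorname{Reg}(r;P)=\max_a\mathcal T(F_a)-\mathcal T(F_{\psi(r)}).$$

A sequence $(r_n)$ is *optimal for $P$* if $\mathcal E(r_n;P)\to0$. The *regret floor* of a method is the supremum of $\limsup_n\operatorname{Reg}(r_n;P)$ over all profiles and their optimal sequences. A method is *consistent* if its floor is zero. This is the usual calibration form of Fisher consistency [10, 14]. When it fails, there is a trial in which the excess risk tends to zero and the policy regret does not.

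A *family* is a convex set of profiles that is relatively open in a finite-dimensional affine space.

**Assumption 1 (Regularity).** For every family $\mathcal Q$ and every $\eta>0$, there is a continuous $g:\mathcal Q\to\mathcal O$ with $\mathcal E(g(P);P)\le\eta$ for all $P\in\mathcal Q$.

Every convex loss on a convex output set is regular. So is every continuous risk with a unique minimizer on a compact output set (Appendix A.1). Some restriction is needed, because a single real number can encode arbitrarily many probabilities in its digits. We write $\dim(\mathcal T)$ for the smallest number of outputs of a regular consistent method.

### 2.1 Treatment criteria

**Rank-dependent criteria.** Let outcomes lie in $[0,1]$, measured in utility units. A *weighting* is a continuous nondecreasing function $w$ on $[0,1]$ with $w(0)=0$ and $w(1)=1$. Define
$$\mathcal T_w(F)=\int_0^1w(1-F(y))\,dy .$$
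The mean has $w(p)=p$. Lower-tail CVaR at level $\alpha\in(0,1)$ has $w(p)=(p-1+\alpha)_+/\alpha$. The Tversky–Kahneman [4] and Prelec [15] weightings are
$$w(p)=\frac{p^\gamma}{\{p^\gamma+(1-p)^\gamma\}^{1/\gamma}}\quad(\tfrac12\le\gamma<1),\qquad w(p)=e^{-(-\log p)^\gamma}\quad(0<\gamma<1).$$
We use these parameter ranges throughout. The first includes the values $0.61$ and $0.69$ used in [1].

**Cumulative prospect theory.** CPT applies a weighting $w^+$ to gains and $w^-$ to losses, with a strictly increasing value function. Suppose the outcomes are $y_0<\dots<y_{K-1}$, and put $S_j=\Pr_F(Y\ge y_j)$. If the reference point is one of the outcomes, then
$$\mathcal T(F)=\sum_{j=1}^{K-1}\phi_j(S_j),\tag{1}$$
where each $\phi_j(p)$ is a positive multiple of $w^+(p)$ or of $-w^-(1-p)$.

### 2.2 A convex direct learner

Suppose that $w$ is piecewise linear, and write
$$w(p)=w(0)+b_0p+\sum_{j=1}^kb_j\min(p,\alpha_j).$$
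We use one decision output $s\in[-1,1]$ and $2k$ auxiliary outputs $q_{aj}\in[0,1]$. With $s_{aj}=\{1-\operatorname{sgn}(ab_j)s\}/2$, set
$$L((s,q),a,y)=|b_0|s_{a0}\,y+\sum_{j=1}^k|b_j|\big\{\alpha_jq_{aj}+(s_{aj}y-q_{aj})_+\big\}.\tag{2}$$

> **Algorithm 1: Convex direct learning**
>
> 1. Fit functions $s(\cdot)$ and $q_{aj}(\cdot)$ by minimizing the inverse-propensity-weighted sum of (2).
> 2. Recommend $+1$ if $s(x)\ge0$, and $-1$ otherwise.

The loss is jointly convex in $(s,q)$. It applies a perspective transformation, as in Huber's concomitant scale estimation [16], to the Rockafellar–Uryasev formula [17]. The output $q_{aj}$ represents a quantile multiplied by $s_{aj}$, which removes the nonconvex product of the decision and the tail loss.

## 3 Theoretical Properties

Our main result needs one condition on the shape of the weights.

**Assumption 2 (Nonrational curvature index).** The criterion has the form (1). Each $\phi_j$ is continuous on $[0,1]$, is real-analytic with $\phi_j'>0$ on $(0,1)$, and $\phi_j''/\phi_j'$ is not a rational function.

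Appendix A.1 verifies this for CPT with Tversky–Kahneman or Prelec weights.

**Theorem 1 (Necessity of the full dimension).** *Let $K\ge3$ and let Assumption 2 hold.*

*(i) $\dim(\mathcal T)=2(K-1)$. This is attained by estimating all survival probabilities by least squares and plugging them in.*

*(ii) The ties at which both distributions have full support form a hypersurface. Almost every point $P$ of it has the following property. For every consistent method, regular or not, $P$ is the only profile for which all the optimal sequences of $P$ are optimal.*

Part (i) says that tailoring the loss to a single criterion saves no output. Part (ii) places no restriction on the output set. For a typical patient on the decision boundary, the set of optimal sequences of any consistent loss determines both outcome distributions.

At the other extreme is the format of outcome weighted learning.

**Theorem 2 (One decision function).** *Let the outcome set be finite, with $K\ge2$. Let $\mathcal T$ be any continuous criterion that is strictly increasing in each $S_j$. Then $\dim(\mathcal T)=1$ if and only if $\mathcal T$ is a strictly increasing function of an expected utility.*

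We now allow all distributions on $[0,1]$. Let $k(w)$ be the number of points of $(0,1)$ that have no neighborhood on which $w$ is affine.

**Theorem 3 (Exact dimension of rank-dependent criteria).** *For every weighting $w$,*
$$\dim(\mathcal T_w)=2k(w)+1,$$
*where both sides may be infinite. If $k(w)$ is finite, Algorithm 1 attains this dimension and satisfies $\operatorname{Reg}(r;P)\le2\mathcal E(r;P)$ for all $r$ and $P$.*

Thus CVaR needs exactly three outputs. Integrating the last inequality over covariates bounds the policy regret of Algorithm 1 by twice its excess risk.

When exact consistency is impossible, a method may still have a small floor. Let $\mathfrak F_d(w)$ be the infimum of the floors of regular methods with $d$ outputs. Let $E_k(w)$ be the uniform distance from $w$ to the continuous piecewise linear functions with at most $k$ interior knots.

**Theorem 4 (Regret at a given dimension).** *For every weighting $w$ and every $d\ge1$,*
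$$\tfrac1{16}E_{4d}(w)\le\mathfrak F_d(w)\le2E_{\lfloor(d-1)/2\rfloor}(w).$$
*For the Tversky–Kahneman weightings, $\mathfrak F_d(w)\asymp d^{-2}$.*

A distribution-first method achieves the same order. Define
$$M_\alpha(F)=\int_0^1\min\{1-F(y),\alpha\}\,dy,$$
so that $M_\alpha(F)/\alpha$ is the upper-tail CVaR.

**Proposition 1 (Compressed distribution-first learning).**

*(a) For $\alpha\in(0,1]$ and $y\in[0,1]$, the loss*
$$\ell_\alpha(q,s;y)=\alpha q+(sy-q)_++\tfrac12(s-2)^2$$
*is finite, nonnegative and convex on $\mathbb R^2$. Under every $F$ on $[0,1]$ its expectation has a minimizer, and every minimizer has $s=2-M_\alpha(F)$.*

*(b) For any $k$ interior knots, there is a convex loss with $4(k+1)$ outputs that yields an estimate of each outcome distribution. For every weighting $w$, the resulting plug-in rule has floor at most $2\|w-\bar w\|_\infty$, where $\bar w$ is the linear interpolant of $w$ at the knots. One choice of knots gives $O(k^{-2})$ for all Tversky–Kahneman weightings.*

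Reflecting the outcomes gives (a) for the lower tail. Two convex outputs therefore determine CVaR on a bounded interval.

Finally, abandoning regularity helps little if the loss remains Lipschitz.

**Theorem 5 (Arbitrary Lipschitz losses).** *Let the weighting $w$ have a continuous, nonzero second derivative on some interval. There is $c_w>0$ with the following property. Suppose $\mathcal O\subseteq[-1,1]^d$ and each $L(\cdot,a,y)$ is $\Lambda$-Lipschitz in the maximum norm. Then for every $0<\eta\le\Lambda$ there are $r$ and $P$ with*
$$\mathcal E(r;P)\le\eta,\qquad \operatorname{Reg}(r;P)\ge\frac{c_w}{\{d\log(9\Lambda/\eta)\}^2}.$$

For such weightings and losses, no uniform bound $\operatorname{Reg}\le C\mathcal E^\beta$ holds with any $\beta>0$.

## 4 Discussion

The case for distribution-first learning depends on the criterion. The mean and CVaR admit convex direct methods with one and three outputs. CPT under Assumption 2 needs as many outputs as the two distributions have parameters. The lower bounds for regular methods also cover estimating equations and multistage nuisance fitting with unique, continuous solutions (Remark 1).

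These results concern consistency and calibration for criteria applied conditionally on covariates. They are not sample complexity bounds, and they do not address criteria applied to the pooled outcome distribution of a population. Quantiles have discontinuous weightings and fall outside Theorems 3 and 4.

We have not classified the finite-outcome cases excluded by Assumption 2, and some of them do permit savings. For example, with gains only and $w(p)=p^\gamma$, the contrast is homogeneous in the survival probabilities. Its sign is then determined by their ratios, so one output can be dropped.

## A Additional theoretical details

### A.1 Verification of the Assumptions

**Lemma 1 (Excess risk).** *For each $r$, the function $\mathcal E(r;\cdot)$ is convex, and it is continuous on every family. If $P_n\to P$ within a family and $\mathcal E(r_n;P_n)\to0$, then $\mathcal E(r_n;P)\to0$.*

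*Proof.* The risk is affine in $P$. Hence $H(P)=\inf_rL(r;P)$ is concave and finite, and therefore continuous on a family. This gives the first sentence.

Since $P$ is relatively interior, we can write $P_n=(1-t_n)P+t_nP_n'$ with $P_n'$ in the family and $t_n\to0$. As $L\ge0$,
$$(1-t_n)L(r_n;P)\le L(r_n;P_n)\to H(P).\qquad\square$$

**Assumption 1.** For a convex loss, the open sets $\{P:\mathcal E(r;P)<\eta\}$, indexed by $r$, cover $\mathcal Q$. Take a subordinate partition of unity $(\chi_r)$ and put $g(P)=\sum_r\chi_r(P)\,r$. Convexity in $r$ gives $\mathcal E(g(P);P)<\eta$.

If $\mathcal O$ is compact and each $L(\cdot;P)$ is continuous, the risk is jointly continuous on $\mathcal O\times\mathcal Q$. A unique minimizer is then continuous in $P$.

**Assumption 2.** The condition is unchanged by positive scaling and by replacing $w(p)$ with $1-w(1-p)$. Both weightings are analytic on $(0,1)$, and the Prelec weighting clearly has a positive derivative. With $t=(1-p)/p$, the Tversky–Kahneman derivative has the sign of
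$$\gamma-1+\gamma t^\gamma+t^{\gamma-1}.$$
This exceeds $2\gamma-1\ge0$ when $t\ge1$, and exceeds $\gamma$ when $t<1$.

Suppose that $w(p)\sim p^\gamma$ at zero and that $w''/w'$ is rational. Integrating its Laurent expansion gives
$$w'(p)=p^be^{R(1/p)}B(p),$$
where $R$ is a polynomial without constant term, and $B$ is analytic and nonzero at $0$. If $R\ne0$, then $w'$ is either nonintegrable or vanishes faster than every power. Both are impossible. Thus $R=0$ and $b=\gamma-1$, so $p^{-\gamma}w(p)$ is analytic at zero.

For Tversky–Kahneman weights, however, $p^{-\gamma}w(p)=1-p^\gamma/\gamma+o(p^\gamma)$. For the reflected Prelec weighting, it equals $1-p^\gamma/2+o(p^\gamma)$. Neither is differentiable at zero, so Assumption 2 holds in both cases.

### A.2 Proofs of the Main Theoretical Results

We use the Borsuk–Ulam theorem in the following form: every continuous map from the sphere $\mathbb S^m$ to $\mathbb R^d$, with $d\le m$, takes the same value at some antipodal pair.

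**Lemma 2 (Chords crossing the decision boundary).** *Let $\Phi$ be continuous on a family $\mathcal Q$, and let $v\mapsto P_v$ be continuous from $\mathbb S^m$ to $\mathcal Q$. Suppose that, for some $\delta>0$, every chord $[P_v,P_{-v}]$ contains a profile with $\Phi\ge\delta$ and a profile with $\Phi\le-\delta$. Then every regular method with at most $m$ outputs has floor at least $\delta$.*

*Proof.* Take $g$ from Assumption 1 with $\eta=1/n$. By Borsuk–Ulam, there is $v_n$ with $g(P_{v_n})=g(P_{-v_n})=:r_n$. By Lemma 1, $\mathcal E(r_n;\cdot)\le1/n$ on the whole chord. Whichever treatment $\psi(r_n)$ is, its regret is at least $\delta$ at some point $P_n$ of that chord.

The union of the chords is a compact subset of $\mathcal Q$. Along a subsequence, $\psi(r_n)$ is constant and $P_n\to P\in\mathcal Q$. This subsequence is optimal for $P$ by Lemma 1. Its regret at $P$ is at least $\delta$ by continuity of $\Phi$. $\square$

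**Remark 1 (Other notions of consistency).** If $\mathcal O$ is compact and the risk is continuous, a limit point of $(r_n,v_n)$ gives an exact minimizer along an entire chord. Thus some exact minimizer has regret at least $\delta$.

Lemma 2 also applies to any summary $g(P)\in\mathbb R^d$ that is continuous on families and has convex level sets, because $g$ is then constant on a chord. An example is a unique, continuous solution of equations $\sum_a\int V(r,a,y)\,dF_a(y)=0$. These may stack several stages, with $d$ counting the nuisance outputs too.

Call a tie *rigid in $\mathcal Q$* if it is not the midpoint of any nondegenerate segment of ties in $\mathcal Q$.

**Lemma 3 (One rigid tie forces full dimension).** *Let $\mathcal Q$ be a family of dimension $N$. Suppose $\Phi$ is continuous on $\mathcal Q$ and strictly increasing along a direction $\nu$. If $\mathcal Q$ has a rigid tie, then every regular consistent method has at least $N$ outputs.*

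*Proof.* Identify $\mathcal Q$ with an open subset of $\mathbb R^N$, and let $x^0$ be the rigid tie. Choose $c_0>0$ and then $\rho>0$ small enough that, for all unit vectors $v$, all $|c|\le c_0$ and all $|t|\le\rho$,
$$x^0+c\nu+tv\in\mathcal Q,\qquad \Phi(x^0-c_0\nu+tv)<0<\Phi(x^0+c_0\nu+tv).$$
For each $v\in\mathbb S^{N-1}$, there is a unique $c(v)\in(-c_0,c_0)$ with
$$\int_{-\rho}^{\rho}\Phi(x^0+c(v)\nu+tv)\,dt=0.$$
By uniqueness, $c$ is continuous and even. Put $P_v=x^0+c(v)\nu+\rho v$. Then $\Phi$ has mean zero on $[P_v,P_{-v}]$.

Suppose $\Phi$ vanished on this chord. Its midpoint $x^0+c(v)\nu$ would be a tie, which forces $c(v)=0$ and contradicts rigidity. So $\Phi$ takes both signs on every chord. Its maximum and minimum on the chord are continuous in $v$, so they are bounded away from zero. Apply Lemma 2 with $m=N-1$. $\square$

The next lemma is the geometric core of Theorem 1. It uses the classical observation that the normal direction of a ruled hypersurface varies rationally along a ruling.

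**Lemma 4 (Almost no tie lies on a segment of ties).** *Let $N\ge3$, and let $\Phi(x)=\sum_{i=1}^Nf_i(x_i)$ on an open subset of $(0,1)^N$. Suppose that each $f_i$ is analytic on $(0,1)$, that $f_i'$ never vanishes, and that $f_i''/f_i'$ is not rational. Then almost every point of the hypersurface $\Sigma=\{\Phi=0\}$ lies on no nondegenerate segment contained in $\Sigma$.*

*Proof.* **Step 1: an analytic field of lines.** Define
$$Z=\Big\{(x,v)\in\Sigma\times\mathbb S^{N-1}:\ \sum_if_i^{(m)}(x_i)v_i^m=0\ \text{ for all }m\ge1\Big\}.$$
Every point on a segment in $\Sigma$, including an endpoint, belongs to the projection of $Z$ to $\Sigma$. Suppose this projection has positive measure.

The common zero set of any collection of analytic functions is a countable union of analytic submanifolds. Indeed, on a connected analytic manifold, either all the functions vanish identically or one of them, $h$, vanishes to finite order everywhere. In the second case its zeros are covered, chart by chart, by the countably many hypersurfaces $\{\partial^\beta h=0,\ \nabla\partial^\beta h\ne0\}$. We restrict to their components and induct on the dimension.

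By Sard's theorem, the projection to $\Sigma$ is a submersion at some point of one of the submanifolds making up $Z$. It therefore has an analytic section $v(x)$ on an open set $U\subseteq\Sigma$. Shrink $U$ so that each $v_i$ is either identically zero or nowhere zero, and so that for some $t_0>0$,
$$\Phi(x+tv(x))=0\qquad(x\in U,\ |t|<t_0).\tag{3}$$

**Step 2: the normals are rational.** Let $\theta_1,\dots,\theta_{N-1}$ be local coordinates on $U$. Differentiating (3) shows that $\nabla\Phi(x+tv)$ is orthogonal to the $N-1$ vectors
$$\partial_{\theta_l}x+t\,\partial_{\theta_l}v .$$
These are linearly independent for small $t$. The gradient is therefore proportional to the vector of their signed maximal minors. Thus
$$\frac{f_i'(x_i+tv_i)}{f_j'(x_j+tv_j)}=\frac{n_i(\theta,t)}{n_j(\theta,t)},\tag{4}$$
where each $n_i$ is a polynomial in $t$ with coefficients analytic in $\theta$, and is nonzero for small $t$.

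**Step 3: a contradiction.** Choose $i$ with $v_i\ne0$, and any $j\ne i$. If $v_j\equiv0$, then (4) makes $f_i'$ rational on an interval. Hence $f_i''/f_i'$ is rational on that interval, and on all of $(0,1)$ by analyticity. This is excluded.

Otherwise substitute $t=(z-x_j)/v_j$ in (4). This gives
$$f_i'(\sigma(\theta,z))=f_j'(z)R(\theta,z),\qquad \sigma(\theta,z)=x_i+\frac{v_i}{v_j}(z-x_j),$$
where $R$ is rational in $z$ with coefficients analytic in $\theta$. The identity holds for $\theta$ near a fixed point of $U$ and $z$ near the $j$th coordinate of that point.

Any $N-1$ of the variables $x_l$ are local coordinates on $\Sigma$, since no $f_l'$ vanishes. As $N\ge3$, we may take coordinates that include both $x_i$ and $x_j$. Now take the logarithmic derivative in $x_i$, holding $z$ and the other coordinates fixed:
$$\frac{f_i''}{f_i'}(\sigma)\cdot\Big\{1+(z-x_j)\,\partial_{x_i}\Big(\frac{v_i}{v_j}\Big)\Big\}=\frac{\partial_{x_i}R}{R}.$$
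For fixed $\theta$, the factor in braces is a nonzero affine function of $z$, and the right side is rational in $z$. Also, $\sigma$ is an invertible affine function of $z$. So $f_i''/f_i'$ is rational, again a contradiction. $\square$

**Proof of Theorem 1.** In survival coordinates, the profiles with full support form an open convex set $\mathcal Q\subset(0,1)^N$, with $N=2(K-1)\ge4$. The contrast satisfies the hypotheses of Lemma 4, with each $f_i$ equal to some $\pm\phi_j$. The hypersurface $\Sigma$ is nonempty because it contains the profiles $(F,F)$. Let $\nu$ be the direction that raises $S_1$ in arm $+1$.

(i) Lemma 4 supplies a rigid tie, and Lemma 3 gives $\dim(\mathcal T)\ge N$. Conversely, use the convex loss $\sum_j(r_{aj}-\mathbf 1\{y\ge y_j\})^2$ on $[0,1]^N$ with the plug-in link. Its excess risk is the squared distance to the true survival probabilities. It is consistent because the $\phi_j$ are continuous.

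(ii) Let $P\in\Sigma$ lie on no segment of ties. For large $n$, consistency gives outputs $r_n^\pm$ with
$$\psi(r_n^\pm)=\pm1,\qquad \mathcal E(r_n^\pm;P\pm\nu/n)\le1/n .$$
By Lemma 1, both sequences are optimal for $P$. If they are also optimal for a profile $P'$, convexity makes them optimal at every point of $[P,P']$. They recommend opposite treatments, so consistency forces $\Phi=0$ on this segment. Hence $P'=P$. $\square$

**Proof of Theorem 2.** If $\mathcal T$ is a strictly increasing function of $\int u\,dF$, rescale $u$ to $[0,1]$. The loss (2) with $w(p)=p$, applied to $u(y)$, is consistent by Lemma 6 below.

Conversely, suppose that one output suffices. Take $\mathcal Q$ and $\nu$ as in the previous proof. By continuity and strict monotonicity, the set $\Sigma$ of ties is, near each of its points, the graph of a continuous function $\varphi$ on a ball in $\nu^\perp$.

Apply Lemma 3 to planar sections of $\mathcal Q$ parallel to $\nu$. Every tie in such a section must be the midpoint of a segment of ties in that section. Therefore $\varphi$ is locally affine along every line, and hence affine on the ball. So $\Sigma$ coincides with a hyperplane near each of its points.

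Let $H$ be this hyperplane at a point $(F,F)$. It contains the nearby diagonal, so
$$H=\{\lambda(F_+)=\lambda(F_-)\}$$
for a nonzero linear function $\lambda$ of the survival probabilities. Consider the points of $H\cap\mathcal Q$ near which $\Sigma$ coincides with $H$. They form a nonempty open subset of $H\cap\mathcal Q$. This subset is also closed, because at a limit point the local hyperplane contains an open piece of $H$. Since $H\cap\mathcal Q$ is connected, $H\cap\mathcal Q\subseteq\Sigma$.

It follows that $\mathcal T=h\circ\lambda$ on distributions with full support. Strict monotonicity in $S_1$ shows that $\lambda$ has a nonzero coefficient on $S_1$, which we may take to be positive. Then $h$ is continuous and locally strictly increasing, hence strictly increasing. The representation extends to all distributions by continuity, and $\lambda$ is an expected utility. $\square$

The next construction is used for Theorems 4 and 5.

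**Lemma 5 (A cube of distributions).** *Suppose $m\ge2$ and $E_{2m}(w)>\varepsilon>0$. There are a sign $\varsigma$ and an injective affine map $z\mapsto F_z$, from an open cube containing $[-1,1]^m$ to distributions on $[0,1]$, such that*
$$\mathcal T_w(F_z)=\frac1m\sum_{i=1}^mf_i(z_i)\in[\varepsilon/2,\,1-\varepsilon/2].$$
*For each $i$, the quantity $\varsigma\{f_i(0)-\tfrac12f_i(t)-\tfrac12f_i(-t)\}$ is nonnegative for $|t|\le1$ and is at least $\varepsilon/4$ for $|t|=1$.*

*Proof.* Partition $[0,1]$ from left to right. End each interval when the maximal deviation of $w$ from its chord first equals $\varepsilon$, or at $1$ if this never happens. Call an interval *full* if its deviation equals $\varepsilon$. The weighting rises by at least $\varepsilon$ across each full interval, so the procedure terminates.

The resulting interpolant has error at most $\varepsilon$, so it has more than $2m$ interior knots. There are therefore at least $2m$ full intervals. On $m$ of them, the extreme deviation has a common sign $\varsigma$.

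On the $i$th such interval, let $D_i$ be $w$ minus its chord, and choose $p_i$ with $\varsigma D_i(p_i)=\varepsilon$. Between $p_i$ and the nearer endpoint there is a point where $\varsigma D_i=\varepsilon/2$. Let $h_i$ be its distance from $p_i$. Then $[p_i-h_i,p_i+h_i]$ lies in the interior of the interval. The function $f_i(t)=w(p_i+th_i)$ satisfies the stated inequalities, because $\varsigma D_i\le\varepsilon$ throughout the interval.

Order the intervals so that $p_1>\dots>p_m$. Let $F_z$ have survival function $p_i+z_ih_i$ on $[(i-1)/m,i/m)$. This is a valid distribution on a slightly enlarged cube, and it gives the stated formula for $\mathcal T_w$. Finally,
$$(m-i)\varepsilon\le f_i\le1-(i-1)\varepsilon,$$
and averaging over $i$ gives the stated range. $\square$

**Proof of Theorem 4.** For the lower bound, take $0<\varepsilon<E_{4d}(w)$ and apply Lemma 5 with $m=2d$.

We use the parametrization of Hobby and Rice [18]. For $v\in\mathbb S^d$, divide $[0,m]$ into $d+1$ consecutive intervals of lengths $mv_l^2$. Let $h_v$ equal $\operatorname{sgn}(v_l)$ on the $l$th interval, and put $z_i(v)=\int_{i-1}^ih_v$. The map $z(\cdot)$ is continuous and odd. There are at most $d$ cuts, so at least $m/2$ coordinates of $z(v)$ equal $\pm1$. Consequently,
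$$\varsigma\Big\{\mathcal T_w(F_0)-\tfrac12\mathcal T_w(F_{z(v)})-\tfrac12\mathcal T_w(F_{-z(v)})\Big\}\ge\frac\varepsilon8 .$$

Give arm $-1$ the point mass $\delta_c$ at $c=\mathcal T_w(F_0)-\varsigma\varepsilon/16$, whose criterion value is $c$. Set $P_v=(F_{z(v)},\delta_c)$. The midpoint of each chord has $\varsigma\Phi=\varepsilon/16$, and one of its endpoints has $\varsigma\Phi\le-\varepsilon/16$. Lemma 2 gives a floor of at least $\varepsilon/16$. Now let $\varepsilon\uparrow E_{4d}(w)$.

For the upper bound, run Algorithm 1 with a piecewise linear approximation $\tilde w$ that has at most $\lfloor(d-1)/2\rfloor$ knots. The contrasts under $w$ and $\tilde w$ differ by at most $2\|w-\tilde w\|_\infty$. By Lemma 6, the floor is at most this amount. The order for Tversky–Kahneman weights follows from Lemma 7. $\square$

**Proof of Theorem 3.** Suppose first that $k(w)=\infty$. For every $k$, there are $k+1$ disjoint open intervals on which $w$ is not affine. A function with $k$ knots is affine on one of them, so $E_k(w)>0$. Theorem 4 then gives $\dim(\mathcal T_w)=\infty$.

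Now let $k=k(w)$ be finite, so that $w$ is piecewise linear with kinks $\alpha_1,\dots,\alpha_k$. Lemma 6 gives the upper bound and the regret inequality. For the lower bound, we construct a family of dimension $2k+1$ with a rigid tie.

Choose a point $\alpha_0\in(0,1)$ that is not a kink and at which $w$ has slope $\mu>0$. Choose $\rho_0$ so that the intervals $(\alpha_j-\rho_0,\alpha_j+\rho_0)$, $0\le j\le k$, are disjoint subsets of $(0,1)$. Fix $0<\rho\le\rho_0/2$ and $2k$ distinct exponents $\beta_{aj}>1$.

Split $[0,1)$ into $k+1$ equal blocks, assigned from left to right to the $\alpha_j$ in decreasing order. Define the two survival functions as follows.

- On the block of $\alpha_0$, arm $+1$ has the value $\alpha_0+x_0$ and arm $-1$ has the value $\alpha_0$.
- On the block of $\alpha_j$ with $j\ge1$, arm $a$ has the value $\alpha_j+x_{aj}+\xi_{aj}(y)$. Here $\xi_{aj}$ decreases continuously from $\rho$ to $-\rho$. For $y$ uniform on the block, its law is symmetric with $\Pr(|\xi_{aj}|\le t)=(t/\rho)^{\beta_{aj}-1}$.

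For $|x_0|<\rho_0$ and $|x_{aj}|<\rho$, these profiles form a family of dimension $2k+1$.

Near $\alpha_j$, the weighting is an affine function plus a nonzero multiple of $|p-\alpha_j|$. Differentiating in $x$ shows that, for $|x|<\rho$,
$$\mathbb E|x+\xi_{aj}|=\mathbb E|\xi_{aj}|+\frac{|x|^{\beta_{aj}}}{\beta_{aj}\rho^{\beta_{aj}-1}}.$$
Hence
$$(k+1)\Phi=\mu x_0+C_\rho+\sum_{a,j}\big(\mu_{aj}x_{aj}+c_{aj}|x_{aj}|^{\beta_{aj}}\big),$$
where every $c_{aj}\ne0$ and $C_\rho=O(\rho)$.

For small $\rho$, the point with $x_0=-C_\rho/\mu$ and all $x_{aj}=0$ is a tie in the family. Suppose $\Phi$ vanishes on a segment through it in direction $v$. The functions $t$ and $t^{\beta_{aj}}$ are linearly independent on every interval $(0,t_0)$. So all $v_{aj}=0$, and then $v_0=0$. The tie is rigid, and $\Phi$ is strictly increasing in $x_0$. Lemma 3 completes the proof. $\square$

**Proof of Theorem 5.** By Lemma 7, there is $c>0$ such that Lemma 5 applies with $\varepsilon=c/m^2$ for every $m\ge2$. Choose $m_0\ge2$ so that $64/\varepsilon+1<e^{m/16}$ for all $m\ge m_0$, and set
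$$m=\max\{m_0,\lceil16d\log(9\Lambda/\eta)\rceil\}.$$

Let $\mathcal C\subset\{-1,1\}^m$ be a maximal set with pairwise Hamming distances greater than $m/4$. By Hoeffding's inequality, a Hamming ball of radius $m/4$ contains at most a fraction $e^{-m/8}$ of the cube. Hence $|\mathcal C|\ge e^{m/8}$.

For each $z\in\mathcal C$, choose a multiple $c_z$ of $\varepsilon/64$ with
$$\varepsilon/64\le\varsigma\{c_z-\mathcal T_w(F_z)\}<\varepsilon/32 .$$
It lies in $[0,1]$ by Lemma 5. Put $P_z=(F_z,\delta_{c_z})$, and choose $r_z$ with $\mathcal E(r_z;P_z)\le\eta/2$.

Divide $[-1,1]^d$ into at most $(9\Lambda/\eta)^d$ cubes of side at most $\eta/(4\Lambda)$. By the choice of $m$, two distinct words $z,z'$ have $c_z=c_{z'}$ and have $r_z,r_{z'}$ in the same cube. The risk is $2\Lambda$-Lipschitz in the output. So $r_z$ has excess risk at most $\eta$ at $P_z$ and at $P_{z'}$, and hence also at their midpoint.

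At $P_z$ we have $\varsigma\Phi\le-\varepsilon/64$. The two words differ in more than $m/4$ coordinates, so at the midpoint Lemma 5 gives
$$\varsigma\Phi\ge\varepsilon/16-\varepsilon/32=\varepsilon/32 .$$
Thus $r_z$ has regret at least $\varepsilon/64=c/(64m^2)$ at one of these two profiles. Since $m\le C_w\,d\log(9\Lambda/\eta)$, the theorem follows. $\square$

### A.3 Loss-Specific Guarantees

The results of this subsection do not depend on Appendix A.2. They start from the identity
$$\min_{q\in\mathbb R}\big\{\alpha q+\mathbb E_F(sY-q)_+\big\}=sM_\alpha(F)\qquad(s\ge0),\tag{5}$$
in which the minimum is attained in $[0,s]$.

To verify (5), take $s=1$ and $q\in[0,1]$. The expression is then $\int_0^q\alpha\,dy+\int_q^1(1-F(y))\,dy$. This is at least $M_\alpha(F)$, with equality where $1-F$ crosses $\alpha$. Values of $q$ outside $[0,1]$ are no better than the nearest endpoint. Scaling gives the case $s>0$, and the case $s=0$ is immediate.

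**Lemma 6 (Calibration of Algorithm 1).** *For any continuous piecewise linear $w$, monotone or not, the loss (2) is nonnegative and convex, and $\operatorname{Reg}\le2\mathcal E$ for the criterion $\mathcal T_w$.*

*Proof.* Each $s_{aj}$ is affine in $s$ and lies in $[0,1]$, which gives nonnegativity and convexity. Put $\alpha_0=1$, so that $M_{\alpha_0}$ is the mean. Then
$$\Phi(P)=\sum_a\sum_{j=0}^kab_jM_{\alpha_j}(F_a).$$
By (5),
$$\min_qL((s,q);P)=\sum_a\sum_{j=0}^k|b_j|s_{aj}M_{\alpha_j}(F_a)=C(P)-\frac s2\Phi(P),$$
where $C(P)$ does not depend on $s$. Therefore $\mathcal E((s,q);P)\ge\{|\Phi|-s\Phi\}/2$. A wrong recommendation has $s\Phi\le0$ and regret $|\Phi|$, which proves the inequality. $\square$

**Lemma 7 (Approximation of the weights).** *If $w$ has a continuous, nonzero second derivative on some interval, then $E_k(w)\ge c(k+1)^{-2}$ for some $c>0$. For every Tversky–Kahneman weighting, interpolation at the points $\frac12(j/n)^4$ and $1-\frac12(j/n)^4$, $0\le j\le n$, has error $O(n^{-2})$.*

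*Proof.* Suppose $|w''|\ge b>0$ on an interval of length $l$. Any approximant with $k$ knots is affine on a subinterval of length $2h=l/(k+1)$. The second difference of $w$ there, with step $h$, has magnitude at least $bh^2$. So the approximation error is at least $bh^2/4$.

A Tversky–Kahneman weighting is a smooth function of $(p^\gamma,(1-p)^\gamma)$, with denominator at least $1$. Since $\gamma\ge1/2$, it satisfies $|w''(p)|\le C\{p(1-p)\}^{-3/2}$. Its oscillation on the first interval is $O(n^{-2})$. For $j\ge1$, the interval starting at $\frac12(j/n)^4$ has length $O(j^3/n^4)$, and $|w''|=O(n^6/j^6)$ on it. The interpolation error there is therefore $O(n^{-2})$. The other half of $[0,1]$ is treated in the same way. $\square$

**Proof of Proposition 1.** (a) Convexity is immediate. Since $(sy-q)_+\ge\alpha(sy-q)$, we have $\ell_\alpha\ge\min(s,0)+(s-2)^2/2\ge0$.

The function $s\mapsto\inf_q\mathbb E_F\ell_\alpha$ is convex on $\mathbb R$. By (5), it equals $sM_\alpha(F)+(s-2)^2/2$ for $s\ge0$. It therefore has the unique global minimizer $s=2-M_\alpha(F)\in[1,2]$, and the infimum in $q$ is attained there. Along every optimal sequence, $s$ converges to this value.

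(b) Let the knots be $0=\alpha_0<\dots<\alpha_{k+1}=1$. For each arm, add the losses $\ell_{\alpha_j}$, $1\le j\le k+1$, each with its own pair of outputs. By (a), along every optimal sequence the outputs yield convergent estimates of
$$m_j=\frac{M_{\alpha_j}(F)-M_{\alpha_{j-1}}(F)}{\alpha_j-\alpha_{j-1}},\qquad M_0(F)=0 .$$
Estimate $F$ by placing mass $\alpha_j-\alpha_{j-1}$ at the estimate of $m_j$, clipped to $[0,1]$.

By Fubini's theorem,
$$\mathcal T_w(F)=\int_0^1F^{-1}(1-p)\,dw(p),\qquad M_\alpha(F)=\int_0^\alpha F^{-1}(1-p)\,dp .$$
Thus the $m_j$ are nonincreasing, and the plug-in value converges to
$$\sum_jm_j\{w(\alpha_j)-w(\alpha_{j-1})\}=\mathcal T_{\bar w}(F).$$
This differs from $\mathcal T_w(F)$ by at most $\|w-\bar w\|_\infty$ in each arm, which gives the bound on the floor. The knots of Lemma 7 give the last assertion. $\square$
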